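# A Nearly Tight Lower Bound on Semidefinite Formulations for Exact Knapsack Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The knapsack polytope with $n$ items and capacity $b$, and the polyhedron of its normalized valid inequalities, have linear formulations of size $O(nb)$. It is shown that this is essentially best possible in the worst case, even if semidefinite constraints are allowed, whenever $b$ is at least $n$ and polynomial in $n$. For every $\varepsilon>0$ and $\gamma\ge1$, every sufficiently large $n$, and every $b$ with $n\le b\le n^\gamma$, we construct an instance for which every exact semidefinite formulation of either set requires matrices of order at least $(nb)^{1-\varepsilon}$. It is also shown that the master knapsack polytope of order $N$, and every cyclic master group polyhedron of order $N$ with nonzero right-hand side, require semidefinite formulations of size $N^{2-o(1)}$.

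## 1 Introduction

Since the work of Crowder, Johnson, and Padberg [6], cutting planes derived from single knapsack constraints have been a basic tool of integer programming. To obtain every cut that one constraint has to offer, it is necessary to solve the *separation* problem for the knapsack polytope $\mathcal P$: given $\hat x$, either confirm that $\hat x\in\mathcal P$ or produce a valid inequality that $\hat x$ violates.

Boyd [5] reduced this problem to a linear program of size $O(nb)$ on the dynamic programming network, where $n$ is the number of items and $b$ is the capacity. The primal polyhedron of this program projects onto $\mathcal P$, and the dual projects onto the normalized valid inequalities of $\mathcal P$. He suggested that no more compact formulation should be expected, pointing to the NP-hardness of the problem and to the running time of the best optimization algorithm. These considerations do not distinguish $nb$ from $n+b$ or from $n^3\sqrt b$. They also predate the use of semidefinite formulations, which for some polytopes are asymptotically smaller than all linear ones [8].

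The evidence from algorithms has since become mixed. Abboud, Bringmann, Hermelin, and Shabtay [1] excluded running time $\mathrm{poly}(n)\,b^{1-\varepsilon}$ under the strong exponential time hypothesis. Cygan, Mucha, Węgrzycki, and Włodarczyk [7] excluded $(n+b)^{2-\varepsilon}$ under the $(\min,+)$-convolution hypothesis. However, Alman and Vassilevska Williams [2] recently refuted the latter hypothesis, and knapsack problems with polynomially bounded profits can now be solved in time $(n+b)^{2-\Omega(1)}$.

Unconditional lower bounds on formulations originate with Yannakakis [21] and Fiorini, Massar, Pokutta, Tiwary, and de Wolf [9]. For linear formulations of knapsack polytopes, superpolynomial bounds were proved by Pokutta and Van Vyve [20] and Avis and Tiwary [4], and raised to $2^{\Omega(n/\log n)}$ by Göös, Jain, and Watson [11]. Pelleriti and Pokutta [19] recently obtained $2^{\Omega(n)}$ for both linear and semidefinite formulations. These results use very large weights, and do not determine the exponent of either $n$ or $b$ in the pseudopolynomial range. The general semidefinite lower bound theorems of Lee, Raghavendra, and Steurer [18] and Kothari and Lin [17] likewise lose a constant factor in the exponent.

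In this paper we prove that Boyd's suggestion is correct up to a factor $(nb)^{o(1)}$ throughout the range $n\le b\le n^{\gamma}$, for every fixed $\gamma$, and that it remains correct for semidefinite programs. Specifically, for each such pair there is an explicit instance for which every exact semidefinite formulation of $\mathcal P$, or of its normalized valid inequalities, has size at least $(nb)^{1-o(1)}$. Size here means the order of the matrix variable, not its number of entries. It follows that there is no general formulation of size $\mathrm{poly}(n)\,b^{1-\varepsilon}$ and none of size $(n+b)^{2-\varepsilon}$, so the algorithmic improvement in [2] has no counterpart among exact semidefinite formulations. We also show that the quadratic network formulations of the master knapsack polytope [3] and of Gomory's cyclic master group polyhedra with nonzero right-hand side [10] have the optimal exponent.

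The instances encode the parity checks of a linear code, and the difficult inequalities arise by composing one fixed inequality with linear projections of the code. The plan of separating a nonnegative function from a cone of squares, and then transferring the separation to arbitrary semidefinite programs, is due to [18]. The main new ingredient is a transfer theorem for random linear projections that loses arbitrarily little in the exponent. Its first step is an operator analogue of the decomposition of rectangles into fixed and well-spread parts by Göös, Lovett, Meka, Watson, and Zuckerman [12]. The fixed inequality is built with two devices for extending partial automorphisms of finite structures, due to Hodkinson and Otto [14] and Hubička, Konečný, and Nešetřil [16], and is analyzed with a form of Hoeffding's decomposition [15].

## 2 Formulations and Instances

For positive integers $a_1,\dots,a_n$ and $b$, let

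$$
\begin{aligned}
\mathcal P&=\operatorname{conv}\Big\{x\in\{0,1\}^n:\ \textstyle\sum_j a_jx_j\le b\Big\},\\
\mathcal D&=\big\{(\mu,\sigma):\ \mu x+\sigma\le0\ \text{ for all }x\in\mathcal P,\ \ -1\le\mu_j\le1\ \text{ for all }j\big\}.
\end{aligned}
$$

Maximizing $\mu\hat x+\sigma$ over $\mathcal D$ solves the separation problem for $\hat x$.

A *semidefinite formulation of size $R$* of a convex set represents the set as an affine image of an affine section of the cone of real positive semidefinite $R\times R$ matrices. Linear formulations are the special case of diagonal matrices. Thus by [5], both $\mathcal P$ and $\mathcal D$ have semidefinite formulations of size $O(nb)$.

The *psd rank* of a nonnegative matrix $M$ is the least $R$ for which $M_{ij}=\operatorname{tr}(A_iB_j)$ with positive semidefinite $R\times R$ matrices $A_i$ and $B_j$. It is unchanged by transposition and by positive scaling of rows. We use the following standard consequence of semidefinite duality [9, 13].

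**Factorization Theorem.** *If a convex set has a semidefinite formulation of size $R$, the $x^j$ are finitely many of its points, and the $\ell_i$ are finitely many affine functions that are nonnegative on it, then the matrix $(\ell_i(x^j))$ has psd rank at most $R+1$.*

We now describe the code. Fix integers $k\ge s\ge1$, and put $k'=\lceil k/s\rceil$ and $K=2k'+1$. Let $\mathbb F$ be the field of prime order $p>\max\{2^K,Ks\}$. Let $H$ be a $k\times Ks$ Vandermonde matrix over $\mathbb F$, so that any $k$ of its columns are independent, and cut it into blocks $H_1,\dots,H_K$ of $s$ columns each. Writing codewords as row vectors, define

$$C=\Big\{c=(c_1,\dots,c_K)\in(\mathbb F^s)^K:\ \textstyle\sum_l c_lH_l^T=0\Big\}.$$

Its dimension is $r=Ks-k\ge k+s$.

Let $C^m$ be the set of matrices $X=(X_1,\dots,X_K)$ having $m$ rows, each of which lies in $C$, and put $q=p^m$. Write $[K]=\{1,\dots,K\}$. The *code polytope* $\mathcal Q_m$ is the convex hull of the 0-1 vectors

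$$\big(\mathbf 1[X_l=\xi]\big)_{l\in[K],\ \xi\in\mathbb F^{m\times s}},\qquad X\in C^m.$$

When $p$ is large, it can be obtained from a knapsack with roughly $q^s$ items and capacity roughly $q^k$.

**Lemma 1** *There are $K^{km+1}q^s$ positive integers $a_j$ and an integer $b_0$, with $a_j\le b_0\le (K^2+1)2^KK^{2km}q^k$, such that all nonnegative integer solutions of $\sum_ja_jx_j=b_0$ are 0-1 vectors and $\mathcal Q_m$ is a linear image of their convex hull. If $k=s=1$, the $a_j$ are distinct.*

*Proof.* Put $\beta=K^2p$ and $\tau=K^22^K+2^K-1$. Create one item for each triple $(l,\xi,\delta)$, where $l\in[K]$, $\xi\in\mathbb F^{m\times s}$, and $\delta\in\{0,\dots,Kp-1\}^{km}$ is congruent modulo $p$ to the list of entries of $\xi H_l^T$. Set

$$a_{l,\xi,\delta}=(K2^K+2^{l-1})\beta^{km}+\sum_{i=1}^{km}\delta_i\beta^{i-1},\qquad b_0=\tau\beta^{km}+(K-1)p\sum_{i=1}^{km}\beta^{i-1}.$$

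Since $b_0<(\tau+1)\beta^{km}$, a solution uses at most $K$ items, counted with multiplicity. No carries therefore occur in the lowest $km$ digits in base $\beta$. Hence the leading coefficients sum to $\tau$, and each of these digits sums to $(K-1)p$.

Fewer than $K$ leading coefficients cannot reach $\tau$. So there are exactly $K$ items, and their terms $2^{l-1}$ sum to $2^K-1$. This number has $K$ ones in binary, so every $l$ occurs exactly once. Reducing the digit sums modulo $p$ shows that the chosen blocks $\xi$ form a member of $C^m$.

Conversely, given $X\in C^m$, first take all digits in $\{0,\dots,p-1\}$. Each digit sum is then a multiple of $p$ not exceeding $(K-1)p$, and the deficit can be added to the digit of the last item. Summing the variables over $\delta$ thus gives the required linear map. If $k=s=1$, the weight of an item determines $l$ and $\delta$, and hence $\xi$. □

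The lower bound rests on one property of the code. The *support* of $c\in C$ is $\{l:c_l\ne0\}$. We call $c$ *wide* if its support has more than $K/2$ elements and $\sum_{l\in A}c_lH_l^T\neq0$ for every nonempty proper subset $A$ of the support.

**Lemma 2** *Some wide codeword has support $[K]$, and every subspace of $C$ of codimension less than $k+s$ contains a wide codeword.*

*Proof.* For $A\subseteq[K]$, let $\bar A$ be its complement, let $C_A$ be the space of codewords supported in $A$, and put $\rho(A)=\min\{k,s|A|\}$. Then $\dim C_A=s|A|-\rho(A)$. For disjoint $A_1$ and $A_2$, the codimension of $C_{A_1}\oplus C_{A_2}$ in $C_{A_1\cup A_2}$ is therefore

$$\rho(A_1)+\rho(A_2)-\rho(A_1\cup A_2).\tag{1}$$

A codeword satisfies $\sum_{l\in A}c_lH_l^T=0$ exactly when it lies in $C_A\oplus C_{\bar A}$. Since $p>2^K$, no finite vector space over $\mathbb F$ is a union of $2^K$ proper subspaces. By (1), some codeword therefore avoids $C_A\oplus C_{\bar A}$ for every nonempty proper $A$. This proves the first assertion.

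Now let $C'$ have codimension less than $k+s$. Suppose first that $C'$ is contained in none of the spaces $C_A\oplus C_{\bar A}$ with $|A|=k'$, and choose $c\in C'$ outside all of them. Then fewer than $k'$ blocks of $c$ vanish. Further, if $c\in C_A\oplus C_{\bar A}$ for some $A$, the smaller of $A$ and $\bar A$ has fewer than $k'$ elements. The corresponding columns of $H$ are independent, so $c$ vanishes on that set. Thus $c$ is wide.

Suppose instead that $C'\subseteq C_A\oplus C_{\bar A}$ with $|A|=k'$. This sum has codimension $k$ in $C$, so $C'\cap C_{\bar A}$ has codimension less than $s$ in $C_{\bar A}$. For every partition of $\bar A$ into nonempty sets $A_1$ and $A_2$, the quantity (1) is at least $s$. This is clear if some $\rho(A_i)$ equals $k$, and otherwise (1) equals $s(k'+1)-k\ge s$. Hence some $c\in C'\cap C_{\bar A}$ avoids all the spaces $C_{A_1}\oplus C_{A_2}$. It has support $\bar A$ and is wide. □

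## 3 Local Sums of Squares

In this section we construct a valid inequality for a code polytope that cannot be certified by a certain restricted kind of sum of squares. It is simplest to begin without the linear structure.

Let $S_1,\dots,S_J$, with $J\ge2$, be pairwise intersecting sets whose union is $[K]$, and put $I_l=\{j:l\in S_j\}$. Thus any two indices in $[J]$ lie in a common $I_l$. A function on a product $\Omega=\Omega_1\times\dots\times\Omega_J$ is called *local* if it can be written as $g_1+\dots+g_J$, where $g_j$ does not depend on the $j$th coordinate.

**Theorem 1** *There are finite sets $\Omega_j$, subsets $T_l\subseteq\prod_{j\in I_l}\Omega_j$, and a function $D_0:\Omega\to\mathbb R$ such that*

$$f_0(u)=\#\{l:\ (u_j)_{j\in I_l}\notin T_l\}-1$$

*is nonnegative on $\Omega$, $\sum_uD_0(u)f_0(u)<0$, and $\sum_uD_0(u)|g(u)|^2\ge0$ for every local $g:\Omega\to\mathbb C$.*

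*Proof.* A *structure* consists of finitely many vertices, each having a type in $[J]$, together with a set of marked $l$-tuples for each $l$. Here an *$l$-tuple* is a choice of one vertex of each type in $I_l$. Substructures are always induced. A *point* is a choice of one vertex of every type, and it is *bad* if all $K$ of its tuples are marked. A structure is *admissible* if it has no bad point. We repeatedly use the fact that any two vertices of a bad point lie in a common marked tuple.

*A universal structure.* We first show that for every $N$ there is an admissible structure $\Omega$ with the following property. Every admissible $Y$ with at most $N$ vertices of each type has a random embedding $\iota_Y:Y\to\Omega$ preserving types, marks, and the absence of marks. The law of $\iota_Y$ respects isomorphisms, and its restriction to a substructure $Y'$ has the law of $\iota_{Y'}$. The two stages of the construction adapt [16] and [14], respectively.

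In an auxiliary structure $\Omega^0$, the vertices of each type are the pairs $(i,\phi)$, where $i\in[N]$ and $\phi$ assigns a bit to every pair $(l,\mathbf i)$ with $l\in[K]$ and $\mathbf i\in[N]^{I_l}$. The $l$-tuple $((i_j,\phi_j))_{j\in I_l}$ is marked when $\sum_{j\in I_l}\phi_j(l,\mathbf i)$ is even, where $\mathbf i=(i_j)_{j\in I_l}$.

To embed $Y$ in $\Omega^0$, choose the indices $i$ uniformly subject to being distinct within each type. Then choose the bits uniformly subject to one parity equation for each tuple of $Y$, recording whether it is marked. Different equations involve disjoint sets of bits, and an equation involving a vertex outside $Y'$ leaves the bits of $Y'$ uniform. The restriction property follows.

A vertex of $\Omega$ is a pair $(y,\psi)$, where $y$ is a vertex of $\Omega^0$ and $\psi$ maps the bad points of $\Omega^0$ to $[J-1]$. A tuple of $\Omega$ is marked when two conditions hold: its projection to $\Omega^0$ is marked, and for each bad point $e$, those of its vertices that project into $e$ have distinct values $\psi(e)$. A bad point of $\Omega$ would project to a bad point $e$ and produce $J$ distinct values in $[J-1]$. Hence $\Omega$ is admissible.

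The image of $Y$ in $\Omega^0$ contains at most $J-1$ vertices of each bad point $e$. Independently for each $e$, choose the values $\psi(e)$ uniformly subject to being distinct on these vertices. This defines $\iota_Y$. The restriction property persists because a uniform injection restricts to a uniform injection.

*Inner products.* Let $\Omega_j$ be the set of vertices of $\Omega$ of type $j$, and let $T_l$ be the set of marked $l$-tuples. Then $f_0\ge0$. We show that $D_0$ exists when $N$ is large.

Suppose it does not. The convex cone generated by the squares of real local functions is closed, since it has a compact base. By the separating hyperplane theorem, $f_0=\|G\|^2$ for some vector-valued local function $G$. Let $E_j$ denote averaging over the $j$th coordinate. Locality gives $\prod_j(1-E_j)G=0$, and hence

$$G=\sum_jG_j,\qquad G_j=E_j\prod_{i<j}(1-E_i)\,G.$$

The function $G_j$ does not depend on the $j$th coordinate, and $\|G_j\|\le\Lambda=2^J\sqrt K$ everywhere. This bound is independent of $N$. In the rest of the proof, $o(1)$ refers to $N\to\infty$.

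A *$j$-frame* is a choice of one vertex of each type other than $j$. Its *pattern*, a vector in $\{0,1\}^{[K]\setminus S_j}$, has a 1 for each of its unmarked tuples. For a $j$-frame $y$ in an admissible $Y$, regard $[y]=G_j(\iota_Y(y))$ as a vector in the Hilbert space of random vectors. By the restriction property, $\langle[y],[y']\rangle$ depends only on the isomorphism type of the pair $y,y'$ in the substructure $y\cup y'$.

Let $\theta$ be this inner product. Let $\theta_0$ be the value it takes after erasing the marks of all tuples that are contained in neither $y$ nor $y'$. We claim that

$$\theta=\theta_0+o(1).\tag{2}$$

Take a Hadamard matrix $(z_{\alpha\alpha'})$ of order $M$, where $N/4<M\le N/2$. Take $M$ copies $y_\alpha$ of $y$ and $M$ copies $y'_{\alpha'}$ of $y'$, all sharing $y\cap y'$ and otherwise disjoint. Give $y_\alpha\cup y'_{\alpha'}$ the original marks if $z_{\alpha\alpha'}=1$ and the reduced marks if $z_{\alpha\alpha'}=-1$, and mark nothing else. A bad point would lie in a single $y_\alpha\cup y'_{\alpha'}$, so this structure is admissible. We have

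$$\sum_{\alpha,\alpha'}z_{\alpha\alpha'}\langle[y_\alpha],[y'_{\alpha'}]\rangle=\frac{\theta-\theta_0}{2}M^2+\frac{\theta+\theta_0}{2}\sum_{\alpha,\alpha'}z_{\alpha\alpha'}.$$

A Hadamard matrix has operator norm $\sqrt M$, so the left side and the last term are each at most $\Lambda^2M^{3/2}$ in absolute value. This proves (2).

The value $\theta_0$ depends only on the missing types $j$ and $j'$, the two patterns, and the set $A\subseteq[J]\setminus\{j,j'\}$ of types at which the frames share a vertex. For $v\in\{0,1\}^K$, write $\theta_{jj'}(v,A)$ for this value when both patterns are restrictions of $v$. It is defined even for $v=0$, because two frames with no marks across them always form an admissible structure. Put

$$\Phi(v)=\sum_{j,j'}\theta_{jj'}\big(v,\,[J]\setminus\{j,j'\}\big).$$

*Two evaluations of $\Phi(0)$.* For $v\ne0$, the structure consisting of a single point whose unmarked tuples are given by $v$ is admissible. The value of $f_0$ on each of its embeddings is $|v|-1$, so (2) gives $\Phi(v)=|v|-1+o(1)$. The term of $\Phi$ indexed by $(j,j')$ does not depend on $v_l$ for $l\in S_j\cap S_{j'}$, and therefore $\sum_v(-1)^{|v|}\Phi(v)=0$. The function $|v|-1$ satisfies the same identity, so

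$$\Phi(0)=-1+o(1).\tag{3}$$

For the second evaluation, define

$$\hat\theta_{jj'}(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\theta_{jj'}(0,A').$$

Fix a proper subset $A$ of $[J]$ and let $M=\lfloor N/J\rfloor$. Take a *core* with two vertices of each type in $A$. For each $j\notin A$, add $M$ *petals of kind $j$*, each consisting of one new vertex of every type outside $A\cup\{j\}$. Mark every tuple that lies in the union of the core and a single petal. Each such union misses a type, so the structure is admissible.

A petal $\alpha$ of kind $j$ and a choice $\omega\in\{0,1\}^A$ of core vertices determine a $j$-frame $y(\alpha,\omega)$ with pattern 0. Put

$$h_\alpha=2^{-|A|/2}\sum_\omega(-1)^{|\omega|}[y(\alpha,\omega)].$$

By (2), distinct petals $\alpha$ and $\alpha'$ of kinds $j$ and $j'$ satisfy $\langle h_\alpha,h_{\alpha'}\rangle=\hat\theta_{jj'}(A)+o(1)$. The vectors $h_\alpha$ are bounded, so

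$$0\le\Big\|\frac1M\sum_\alpha h_\alpha\Big\|^2=\sum_{j,j'\notin A}\hat\theta_{jj'}(A)+o(1).$$

Summing over $A$ and applying Möbius inversion gives $\Phi(0)\ge-o(1)$, which contradicts (3). □

We next place this inequality inside the code. Let $c^1,\dots,c^J$ be the wide codewords and let $S_j$ be the support of $c^j$. These sets intersect pairwise and, by Lemma 2, cover $[K]$. Also $J\ge2$, since nonzero multiples of a wide codeword are wide.

Let $V$ be a subspace of the column space $\mathbb F^d$. A function $g:C^d\to\mathbb C$ is called *$V$-local* if $g=\sum_jg_j$, where

$$g_j(Z+wc^j)=g_j(Z)\qquad\text{for all }Z\in C^d\text{ and }w\in V.$$

Allowing $V\neq\mathbb F^d$ lets every term depend freely on a few linear combinations of the rows of $Z$. This freedom will be needed in the next section.

**Theorem 2** *For every $t$ there are an integer $d$, sets $T'_l\subseteq\mathbb F^{d\times s}$, and a function $D:C^d\to\mathbb R$ such that*

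$$f(Z)=\#\{l:Z_l\notin T'_l\}-1$$

*is nonnegative on $C^d$ and*

$$\sum_ZD(Z)f(Z)<0,\qquad\sum_ZD(Z)|g(Z)|^2\ge0\ \text{ for all }V\text{-local }g\text{ with }\operatorname{codim}V\le t.\tag{4}$$

*Proof.* Take $\Omega_j$, $T_l$, and $D_0$ from Theorem 1. After adding a small constant $\eta>0$ to $D_0$, we still have $\sum D_0f_0<0$, and now $\sum D_0|g|^2\ge\eta\sum|g|^2$ for every local $g$.

Fix a small $\delta>0$. We choose vectors $w(j,u_j,i)\in\mathbb F^d$, for $j\in[J]$, $u_j\in\Omega_j$, and $i\in[M]$, with two properties.

1. Any $KJ$ of them are linearly independent.
2. For every $j$ and $u_j$, and every coset of a subspace $V$ of codimension at most $t$, the fraction of indices $i$ for which $w(j,u_j,i)$ lies in the coset is within a factor $1\pm\delta$ of $p^{-\operatorname{codim}V}$.

Independent uniform vectors will do for large $M$. Indeed, the first property fails with probability at most $(pM\sum_j|\Omega_j|)^{KJ}p^{-d}$, which is at most $1/2$ for some $d=O(\log M)$. There are then $M^{O(1)}$ conditions in the second property, and by the Chernoff bound each fails with probability exponentially small in $M$.

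For $u\in\Omega$ and $i\in[M]^J$, define

$$Z(u,i)=\sum_jw(j,u_j,i_j)\,c^j\in C^d.$$

By the first property, the $l$th block of $Z(u,i)$ determines $(u_j,i_j)$ for all $j\in I_l$. Let $T'_l$ consist of those blocks for which $(u_j)_{j\in I_l}\in T_l$. Then $f(Z(u,i))=f_0(u)$.

Suppose that $f(Z)<0$ for some $Z\in C^d$. Then every block has the form $Z_l=\sum_{j\in I_l}w_{jl}c^j_l$, where $w_{jl}$ is one of the vectors $w(j,\cdot,\cdot)$. Apply the first property to the equation $\sum_lZ_lH_l^T=0$. For each $j$ and each vector $w$, it gives

$$\sum_{l\in S_j:\ w_{jl}=w}c^j_lH_l^T=0.$$

As $c^j$ is wide, $w_{jl}$ does not depend on $l$. Hence $Z=Z(u,i)$ for some $u$ and $i$, contradicting $f_0\ge0$. Thus $f\ge0$.

Let $D$ place weight $M^{-J}D_0(u)$ on each $Z(u,i)$, so that $\sum Df=\sum D_0f_0<0$. Let $g$ be $V$-local with $\operatorname{codim}V\le t$. Choose independent uniform cosets $\zeta_1,\dots,\zeta_J$ of $V$. For each $j$ and $u_j$, independently choose $i_j(u_j)$ uniformly among the indices $i$ with $w(j,u_j,i)\in\zeta_j$.

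Changing $u_j$ changes $Z(u,i(u))$ by $wc^j$ for some $w\in V$. Hence the random function $\tilde g(u)=g(Z(u,i(u)))$ is always local. For fixed $u$, the second property shows that $i(u)$ is nearly uniform on $[M]^J$, so that

$$M^{-J}\sum_i|g(Z(u,i))|^2=\lambda_u\,\mathbb E|\tilde g(u)|^2,\qquad(1-\delta)^J\le\lambda_u\le(1+\delta)^J.$$

It follows that

$$\sum_ZD(Z)|g(Z)|^2\ \ge\ \Big(\eta-\max_u|D_0(u)|\,|\lambda_u-1|\Big)\sum_u\mathbb E|\tilde g(u)|^2,$$

which is nonnegative if $\delta$ was chosen small enough. □

## 4 Random Projections

Every matrix $L\in\mathbb F^{d\times m}$ maps $C^m$ into $C^d$. For the function $f$ of Theorem 2,

$$f(LX)=\sum_l\mathbf 1[LX_l\notin T'_l]-1$$

is therefore the slack of a valid inequality for $\mathcal Q_m$ at the vertex $X$. We now show that these inequalities cannot all be certified by one small semidefinite program. It is essential that the number $t$ below does not depend on $d$.

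**Theorem 3** *For every $\varepsilon>0$ there is an integer $t$, depending only on $\varepsilon$, $k$, and $s$, with the following property. If $f:C^d\to\mathbb R_{\ge0}$ and $D:C^d\to\mathbb R$ satisfy (4), then for all sufficiently large $m$ the matrix*

$$\big(f(LX)\big)_{L\in\mathbb F^{d\times m},\ X\in C^m}$$

*has psd rank greater than $q^{k+s-\varepsilon}$.*

*Proof.* Put $\kappa=k+s$, $\varepsilon_1=\varepsilon/2^{\kappa+2}$, and $t=\lceil3r^2/\varepsilon_1\rceil$. Suppose that for infinitely many $m$ there is a factorization $f(LX)=\operatorname{tr}(A_LB_X)$ of order $R\le q^{\kappa-\varepsilon}$. All limits below are taken along these values of $m$, and implicit constants do not depend on $m$.

Fix a basis of $C$, so that $C=\mathbb F^r$ and $C^m=\mathbb F^{m\times r}$. For matrices $Y$ and $X$ of the same shape, let $\chi_Y(X)=\exp(2\pi i\operatorname{tr}(Y^TX)/p)$. Thus $\chi_\Gamma(LX)=\chi_{L^T\Gamma}(X)$ for $\Gamma\in\mathbb F^{d\times r}$.

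Let $\mathcal H_m$ be the Hilbert space of functions $C^m\to\mathbb C^R$ under the uniform probability measure. Scalar functions of $X$ act on it by multiplication. For a subspace $W\subseteq\mathbb F^r$, let $W^m$ be the set of matrices with $m$ rows in $W$. For an operator $S$ on $\mathcal H_m$, define

$$\mathcal A_W(S)=\mathop{\mathbb E}_{Y\in W^m}\ \chi_YS\chi_Y^*=\sum_\zeta\mathbf 1_\zeta\,S\,\mathbf 1_\zeta ,$$

where $\zeta$ runs over the $q^{\dim W}$ cosets of $(W^\perp)^m$. The map $\mathcal A_W$ preserves the semidefinite order, does not increase operator norms, and satisfies $\mathcal A_W\mathcal A_{W'}=\mathcal A_{W+W'}$.

*Normalization.* By restricting to the range of $\mathbb E_XB_X$ and changing basis, we may assume that $\mathbb E_XB_X=I$. Then $\operatorname{tr}A_L\le\max f$ and $\mathbb E_X\operatorname{tr}B_X=R$. The set $\mathcal G=\{X:\operatorname{tr}B_X\le q^{\kappa-\varepsilon/2}\}$ therefore has probability $1-o(1)$. Define $G:\mathbb C^R\to\mathcal H_m$ by

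$$(G\xi)(X)=\mathbf 1_{\mathcal G}(X)\,B_X^{1/2}\xi,$$

so that $\|G\|\le1$. If $\dim W=\kappa$, each block $\mathbf 1_\zeta GG^*\mathbf 1_\zeta$ has trace $\mathbb E_X[\mathbf 1_\zeta\mathbf 1_{\mathcal G}\operatorname{tr}B_X]\le q^{-\varepsilon/2}$. Hence

$$\|\mathcal A_W(GG^*)\|\le q^{-\varepsilon/2}\qquad\text{whenever }\dim W=\kappa.\tag{5}$$

Let $D_L$ be multiplication by $D(LX)$. If $L$ has rank $d$, then $LX$ is uniform on $C^d$, and

$$\operatorname{tr}(A_LG^*D_LG)=\mathbb E_X\big[\mathbf 1_{\mathcal G}\,D(LX)f(LX)\big]=\mathbb E_Z[D(Z)f(Z)]+o(1).$$

Consequently there is a constant $\eta>0$ such that, for large $m$, every $L$ of rank $d$ has a unit vector $\xi$ with

$$\langle G\xi,D_LG\xi\rangle\le-\eta.\tag{6}$$

*Decomposition of $G$.* We construct orthogonal projections $P_W$, one for each $W$ of dimension less than $\kappa$, with the following properties for large $m$.

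(a) $P_W$ commutes with $\chi_Y$ for every $Y\in W^m$.

(b) $\|\mathcal A_{W'}(P_W)\|\le q^{-\varepsilon_1}$ whenever $W'\not\subseteq W$.

(c) $G=\sum_WP_WG_W+G'$, where $\|G_W\|=O(1)$ and $\|G'\|=o(1)$.

Start with $G^{(\kappa)}=G$ and $\delta_\kappa=q^{-\varepsilon/2}$. Suppose that $F=G^{(j+1)}$ has norm $O(1)$ and that $\|\mathcal A_W(FF^*)\|\le\delta_{j+1}$ whenever $\dim W\ge j+1$. By (5), this holds for $j=\kappa-1$.

For each $W$ of dimension $j$, let $P_W$ project onto the eigenspaces of $\mathcal A_W(FF^*)$ with eigenvalue greater than $\delta_{j+1}^{1/2}$. Then (a) holds. If $W'\not\subseteq W$, we have

$$\mathcal A_{W'}(P_W)\preceq\delta_{j+1}^{-1/2}\,\mathcal A_{W+W'}(FF^*)\preceq\delta_{j+1}^{1/2}\,I.\tag{7}$$

Put $G^{(j)}=F-\sum_{\dim W=j}P_WF$, which again has norm $O(1)$. Let $\nu$ be the number of subspaces of dimension $j$. For any one of them, $W$, write $G^{(j)}=(I-P_W)F-\sum_{W'\ne W}P_{W'}F$. The Cauchy–Schwarz inequality and (a) give

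$$\mathcal A_W\big(G^{(j)}G^{(j)*}\big)\preceq\nu\Big[(I-P_W)\,\mathcal A_W(FF^*)\,(I-P_W)+\|F\|^2\sum_{W'\ne W}\mathcal A_W(P_{W'})\Big].$$

By the definition of $P_W$ and by (7), the right side has norm $O(\delta_{j+1}^{1/2})$. The construction thus continues with $\delta_j=O(\delta_{j+1}^{1/2})$.

All the bounds in (7) are $O(q^{-2\varepsilon_1})$, which gives (b). Since $\mathcal A_{\{0\}}$ is the identity map, $\|G^{(0)}\|^2\le\delta_0=o(1)$. This gives (c), with $G_W=G^{(\dim W+1)}$ and $G'=G^{(0)}$.

*Products of translates.* The projections $P_W$ do not depend on $L$, which we now choose uniformly at random. For $\dim W<\kappa$ and $\Gamma\in\mathbb F^{d\times r}$, define a *letter* and its *span* by

$$Q_{W,\Gamma}=\chi_{L^T\Gamma}\,P_W\,\chi_{L^T\Gamma}^*,\qquad U(W,\Gamma)=\{\Gamma c^T:c\in W^\perp\}\subseteq\mathbb F^d.$$

A *word* is a finite, possibly empty, product of letters, and its span is the sum of their spans. Words are indexed by finite sequences of pairs $(W,\Gamma)$, independently of $m$. We claim that

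$$\mathbb E_L\|\mathbf w\|^2\le q^{-r}\qquad\text{for every word }\mathbf w\text{ whose span has dimension greater than }t.\tag{8}$$

Write $\mathbf w=Q_\ell\cdots Q_1$ with $Q_i=Q_{W_i,\Gamma_i}$, and let $U_i$ be the span of $\mathbf w_i=Q_i\cdots Q_1$. By (a), the operator $\chi_YP_W\chi_Y^*$ depends only on the vectors $Yc^T$ with $c\in W^\perp$. Hence $\mathbf w_i$ is determined by the restriction of $L^T$ to $U_i$.

Suppose that $U_i\ne U_{i-1}$. Let $C'=\{c:\Gamma_ic^T\in U_{i-1}\}$ and $W'=(C')^\perp$. Then $W_i^\perp\not\subseteq C'$, so $W'\not\subseteq W_i$. The map $c\mapsto\Gamma_ic^T$ embeds $\mathbb F^r/C'$ in $\mathbb F^d/U_{i-1}$. Therefore, conditionally on the restriction of $L^T$ to $U_{i-1}$, the matrix $L^T\Gamma_i$ is uniform on a coset of $(W')^m$. By (b), the conditional expectation of $Q_i$ is at most $q^{-\varepsilon_1}I$. Thus

$$\mathbb E\operatorname{tr}(\mathbf w_i^*\mathbf w_i)=\mathbb E\operatorname{tr}(\mathbf w_{i-1}^*Q_i\mathbf w_{i-1})\le q^{-\varepsilon_1}\,\mathbb E\operatorname{tr}(\mathbf w_{i-1}^*\mathbf w_{i-1}).$$

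The remaining letters cannot increase this trace, and its initial value is $\dim\mathcal H_m=q^rR\le q^{2r}$. Each letter adds at most $r$ to the dimension of the span, so the span grows at least $t/r\ge3r/\varepsilon_1$ times. This proves (8).

Enumerate the words in (8) as $\mathbf w^1,\mathbf w^2,\dots$. A random $L$ has rank $d$ with probability $1-o(1)$. By Markov's inequality, for each large $m$ we can fix an $L$ of rank $d$ with $\sum_i2^{-i}\|\mathbf w^i\|^2\le3q^{-r}$. We also fix a vector $\xi$ satisfying (6).

*The limit.* Fix a free ultrafilter on the values of $m$. Let $\mathcal H$ be the ultraproduct of the spaces $\mathcal H_m$. This is the Hilbert space of bounded sequences under the limiting inner product, modulo null sequences. Bounded sequences of operators act on $\mathcal H$ compatibly with sums, products, and adjoints, and sequences whose norms tend to zero act as zero.

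Keep the notation $P_W$ and $Q_{W,\Gamma}$ for the limiting operators. Let $\Pi_Z$ be the limit of multiplication by $\mathbf 1[LX=Z]$, and put $S_\Gamma=\sum_Z\chi_\Gamma(Z)\Pi_Z$, the limit of $\chi_{L^T\Gamma}$. Then $S_\Gamma P_W=Q_{W,\Gamma}S_\Gamma$, and every word whose span has dimension greater than $t$ is exactly zero. By (c) and (6), the limit $h$ of the vectors $G\xi$ satisfies

$$h=\sum_WP_Wh_W\ \text{ for some }h_W\in\mathcal H,\qquad\sum_ZD(Z)\,\|\Pi_Zh\|^2\le-\eta.\tag{9}$$

Go through the subspaces $U\subseteq\mathbb F^d$ of dimension at most $t$ in any order. Let $\mathcal H_U$ be the largest closed subspace that is invariant under all letters, orthogonal to the subspaces already chosen, and annihilated by every letter whose span is not contained in $U$. It exists because these conditions are preserved by closed linear spans.

We claim that $\mathcal H=\bigoplus_U\mathcal H_U$. The letters are self-adjoint, so the orthogonal complement $\mathcal H'$ of this sum is invariant under them. Suppose that $\mathcal H'$ contains a vector $y\neq0$. Among the words $\mathbf w$ with $\mathbf wy\ne0$, choose one whose span $U$ has the largest dimension. This dimension is at most $t$.

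By maximality, $Q\mathbf w'\mathbf wy=0$ for every word $\mathbf w'$ and every letter $Q$ whose span is not contained in $U$. The closed span of the vectors $\mathbf w'\mathbf wy$ therefore satisfies the three conditions defining $\mathcal H_U$, and so lies in $\mathcal H_U$. It is also a nonzero subspace of $\mathcal H'$. This contradiction proves the claim.

Let $e_U$ be the orthogonal projection onto $\mathcal H_U$, and put $g_U(Z)=e_U\Pi_Zh$. The Fourier coefficients of $g_U$ are

$$\sum_Z\chi_\Gamma(Z)\,g_U(Z)=e_US_\Gamma h=\sum_We_UQ_{W,\Gamma}S_\Gamma h_W.$$

Such a coefficient vanishes unless $U(W,\Gamma)\subseteq U$ for some $W$ of dimension less than $k+s$. In that case $W^\perp$ contains a wide codeword $c^j$, by Lemma 2. Then $\Gamma(c^j)^T\in U$, and so $\chi_\Gamma(wc^j)=1$ for all $w\in U^\perp$.

Each coordinate of $g_U$ is therefore $U^\perp$-local, and $U^\perp$ has codimension at most $t$. By (4),

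$$\sum_ZD(Z)\,\|\Pi_Zh\|^2=\sum_U\sum_ZD(Z)\,\|g_U(Z)\|^2\ge0,$$

contradicting (9). □

Theorems 2 and 3 are applied by first fixing $t$, then $d$ and $f$, and only then letting $m$ grow. Together they show that, for fixed $k$, $s$, $p$, and $\varepsilon$ and all large $m$, the polytope $\mathcal Q_m$ has a family of valid inequalities whose slacks at the vertices form a matrix of psd rank greater than $q^{k+s-\varepsilon}$.

## 5 The Lower Bounds

It remains to match the parameters of the code to those of the knapsack.

**Theorem 4** *For every $\varepsilon>0$ and $\gamma\ge1$ there is an $n_0$ with the following property. For all integers $n\ge n_0$ and $b$ with $n\le b\le n^\gamma$, there are weights $a_1,\dots,a_n\in\{1,\dots,b\}$ such that every semidefinite formulation of $\mathcal P$, and every semidefinite formulation of $\mathcal D$, has size at least $(nb)^{1-\varepsilon}$.*

*Proof.* Assume $\varepsilon<1$. Let $s=\lceil4/\varepsilon\rceil$ and $k=\lfloor s\log b/\log n\rfloor$. Then $s\le k\le\gamma s$, so only finitely many values of $k$ occur. For each of them, fix a prime $p$ as in Section 2 that also satisfies $K^{2k}\le p^{\varepsilon/8}$. Let $m$ be the largest integer with $q=p^m\le n^{(1-\varepsilon/4)/s}$. Then $q^s\le n^{1-\varepsilon/4}$ and $q^k\le b^{1-\varepsilon/4}$.

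The instance of Lemma 1 has $O(q^{s+\varepsilon/8})=O(n^{1-\varepsilon/8})$ items, and $b_0=O(q^{k+\varepsilon/8})=O(b^{1-\varepsilon/8})$. For large $n$ these quantities are less than $n$ and $b$, respectively. Add one special item of weight $b-b_0$, and enough items of weight $b$ to reach $n$ items.

Consider the face of $\mathcal P$ on which the special item is selected and the capacity constraint is tight. By Lemma 1, it maps linearly onto $\mathcal Q_m$. An affine function that is nonnegative on a face can be made nonnegative on $\mathcal P$, without changing its values on the face, by adding a large multiple of the slack of an inequality defining the face.

Apply Theorems 2 and 3, with the value 1 in place of $\varepsilon$. We obtain valid inequalities for $\mathcal P$ whose slacks at feasible 0-1 points form a matrix of psd rank greater than

$$q^{k+s-1}\ \ge\ p^{-(k+s)}\big(nb\cdot n^{-2/s}\big)^{1-\varepsilon/4}\ \ge\ p^{-(k+s)}(nb)^{1-\varepsilon/2}.$$

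The last step uses $n^{2/s}\le(nb)^{\varepsilon/4}$. For large $n$ this bound exceeds $(nb)^{1-\varepsilon}+1$, and the Factorization Theorem gives the assertion for $\mathcal P$.

After positive scaling, the same inequalities are points of $\mathcal D$. Each $x\in\mathcal P$ defines the affine function $-(\mu x+\sigma)$, which is nonnegative on $\mathcal D$. The assertion for $\mathcal D$ follows by applying the Factorization Theorem to the transposed matrix. □

One consequence is that if all knapsack polytopes have semidefinite formulations of size $O(n^\alpha b^\beta)$, then $\alpha+\beta\ge2$ and $\beta\ge1$. The first inequality follows by taking $b=n$, and the second by taking $b=n^\gamma$ for large integers $\gamma$. The network formulation meets both with equality.

The same construction applies to two classical families with general integer variables. The master knapsack polytope [3] and the cyclic master group polyhedra [10] are

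$$
\begin{aligned}
\mathcal K_N&=\operatorname{conv}\Big\{y\in\mathbb Z_{\ge0}^N:\ \textstyle\sum_jjy_j=N\Big\},\\
\mathcal M_{N,g}&=\operatorname{conv}\Big\{y\in\mathbb Z_{\ge0}^{N-1}:\ \textstyle\sum_jjy_j\equiv g\pmod N\Big\}.
\end{aligned}
$$

Their shortest path networks give linear formulations of size $O(N^2)$.

**Theorem 5** *For every $\varepsilon>0$, all sufficiently large $N$, and all $g\in\{1,\dots,N-1\}$, every semidefinite formulation of $\mathcal K_N$ or of $\mathcal M_{N,g}$ has size at least $N^{2-\varepsilon}$.*

*Proof.* Assume $\varepsilon<1$. Take $k=s=1$, so that $K=3$, and a prime $p$ with $9\le p^{\varepsilon/4}$. Lemma 1 gives distinct weights and $b_0\le80q^{1+\varepsilon/4}$. Choose the largest $m$ for which this bound is less than $N/2$.

The inequality $y_{N-b_0}\le1$ is valid for $\mathcal K_N$. Setting $y_{N-b_0}=1$, and setting to zero every other variable whose index is not one of the weights, defines a face that maps linearly onto $\mathcal Q_m$. A formulation of $\mathcal K_N$ of size $R$ thus yields one of $\mathcal Q_m$ of the same size. By Theorems 2 and 3 and the Factorization Theorem,

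$$R+1>q^{2-\varepsilon/4}=\Omega(N^{2-3\varepsilon/4}).$$

For $\mathcal M_{N,g}$, replacing each index $j$ by $N-j$ if necessary allows us to assume $g\ge N/2$. The valid inequality $\sum_jjy_j\ge g$ then defines a face isomorphic to $\mathcal K_g$, and the bound just proved applies. □

## 6 Conclusions

For capacities between $n$ and any fixed power of $n$, the worst-case size of an exact formulation of the knapsack polytope is $(nb)^{1-o(1)}$, and the same is true of the polyhedron over which the separation problem optimizes. The answer is the same for linear and for semidefinite programs. Neither a different choice of auxiliary variables nor the use of the semidefinite cone can remove a polynomial factor from the dynamic programming network.

The result concerns exact formulations that are fixed before the point $\hat x$ is known, and it concerns worst-case weights. It leaves room for approximate formulations, for formulations of specially structured rows, and for reductions that use $\hat x$ to discard variables. It is not a lower bound on running time, and it does not address the question in [5] of a combinatorial pseudopolynomial separation algorithm.

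Two quantitative questions remain. The limit taken in Theorem 3 gives no rate for the $o(1)$ term, and we do not know whether semidefinite formulations require size $\Omega(nb)$. The proof also keeps the code fixed as $n$ grows, which is why $b$ is restricted to be polynomial in $n$. It would be of interest to know whether size $b^{1-o(1)}$ is necessary for all $b\le2^{o(n)}$.

## References

[1] Abboud, A., K. Bringmann, D. Hermelin, and D. Shabtay. 2022. SETH-Based Lower Bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms* **18**.

[2] Alman, J. and V. Vassilevska Williams. 2026. Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs. arXiv:2610.06783.

[3] Aráoz, J. 1974. Polyhedral Neopolarities. Ph.D. Thesis, University of Waterloo.

[4] Avis, D. and H. R. Tiwary. 2015. On the Extension Complexity of Combinatorial Polytopes. *Mathematical Programming* **153**, 95-115.

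[5] Boyd, E. A. 1991. A Pseudopolynomial Problem Formulation for Exact Knapsack Separation. Technical Report CRPC-TR91145, Center for Research on Parallel Computation, Rice University.

[6] Crowder, H., E. L. Johnson, and M. W. Padberg. 1983. Solving Large-Scale Zero-One Linear Programming Problems. *Operations Research* **31**, 803-834.

[7] Cygan, M., M. Mucha, K. Węgrzycki, and M. Włodarczyk. 2019. On Problems Equivalent to (min,+)-Convolution. *ACM Transactions on Algorithms* **15**.

[8] Fawzi, H., J. Saunderson, and P. A. Parrilo. 2016. Sparse Sums of Squares on Finite Abelian Groups and Improved Semidefinite Lifts. *Mathematical Programming* **160**, 149-191.

[9] Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. 2015. Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *Journal of the ACM* **62**.

[10] Gomory, R. E. 1969. Some Polyhedra Related to Combinatorial Problems. *Linear Algebra and Its Applications* **2**, 451-558.

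[11] Göös, M., R. Jain, and T. Watson. 2018. Extension Complexity of Independent Set Polytopes. *SIAM Journal on Computing* **47**, 241-269.

[12] Göös, M., S. Lovett, R. Meka, T. Watson, and D. Zuckerman. 2016. Rectangles Are Nonnegative Juntas. *SIAM Journal on Computing* **45**, 1835-1869.

[13] Gouveia, J., P. A. Parrilo, and R. R. Thomas. 2013. Lifts of Convex Sets and Cone Factorizations. *Mathematics of Operations Research* **38**, 248-264.

[14] Hodkinson, I. and M. Otto. 2003. Finite Conformal Hypergraph Covers and Gaifman Cliques in Finite Structures. *Bulletin of Symbolic Logic* **9**, 387-405.

[15] Hoeffding, W. 1948. A Class of Statistics with Asymptotically Normal Distribution. *Annals of Mathematical Statistics* **19**, 293-325.

[16] Hubička, J., M. Konečný, and J. Nešetřil. 2022. All Those EPPA Classes (Strengthenings of the Herwig–Lascar Theorem). *Transactions of the American Mathematical Society* **375**, 7601-7667.

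[17] Kothari, P. K. and A. D. Lin. 2026. Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs. arXiv:2612.02300.

[18] Lee, J. R., P. Raghavendra, and D. Steurer. 2015. Lower Bounds on the Size of Semidefinite Programming Relaxations. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567-576.

[19] Pelleriti, N. and S. Pokutta. 2026. Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578.

[20] Pokutta, S. and M. Van Vyve. 2013. A Note on the Extension Complexity of the Knapsack Polytope. *Operations Research Letters* **41**, 347-350.

[21] Yannakakis, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences* **43**, 441-466.
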